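\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\osc}{\operatorname{osc}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Does Kohonen's Map Order Itself as the Stepsize Vanishes?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The one-dimensional Kohonen map is known to order itself when its stepsize is constant, and to converge from an ordered state when its stepsize vanishes. Cottrell and Fort conjectured that stepsizes of order $1/\ln n$ still produce order, and, with Pag\`es, that they give convergence as well. We settle this conjecture. For large $A$, the stepsizes $A/\ln n$ order the map almost surely. For log-concave inputs the weights then converge in probability, but almost no sample path converges. This gap cannot be closed in general: for eight neurons, uniform inputs and the original two-neighbor rule, no nonincreasing schedule gives both ordering and convergence with probability one. In contrast, a Gaussian neighborhood of width at least three times the length of the chain orders the map almost surely under every nonincreasing, vanishing, nonsummable schedule. Our main tool is a differential inclusion that joins the dynamics of the different rankings of the neurons, together with an inequality that removes its spurious solutions.
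\end{abstract}

\section{Introduction}

Kohonen's self-organizing map \cite{kohonen} moves a chain of neurons towards a stream of random inputs. Each input attracts the nearest neuron and that neuron's neighbors in the chain. A scrambled chain eventually sorts itself, and this is the property that gives the method its name.

For scalar inputs, the theory has two halves. With a \emph{constant} stepsize, the weights become monotone in finite time almost surely (a.s.) \cite{cf,bp,fp,flanagan}. With a \emph{vanishing} stepsize and a monotone start, they converge a.s.\ for suitable log-concave input densities \cite{bfp}. The two halves do not apply to the same run. The survey of Cottrell, Fort and Pag\`es \cite[Section~3.1]{cfp}, which writes $\varepsilon_t$ for the stepsize, records the gap:
\begin{quote}
``No result of almost sure reordering with a vanishing $\varepsilon_t$ is known so far.''
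\end{quote}
It reports the conjecture of Cottrell and Fort that stepsizes of order $1/\ln n$ produce order. It further conjectures that $A/\ln n$ gives both ordering and convergence \cite[Section~3.2.2]{cfp}. To our knowledge, both statements have remained open.

We therefore ask three questions. (1) Does the schedule $A/\ln n$ order the map and drive it to its equilibrium? (2) Is there always a schedule under which ordering and convergence both hold a.s.? (3) Are there neighborhoods for which the usual schedules, such as $1/n$, achieve both? We show that the answers are: yes, with convergence in probability; no; and yes.

The difficulty is that the ranking of the neurons changes only through collisions, and the mean update is discontinuous there. The ordinary differential equation (ODE) method thus stops applying exactly where ordering takes place. Gopalan and Thoppe \cite{gt} met a similar obstacle in Q-learning with $\epsilon$-greedy exploration. They split the parameter space according to the greedy policy and joined the local dynamics into a Differential Inclusion (DI), whose attractors explain why learning gets trapped. We use their idea with rankings in place of greedy policies. One addition is needed, because our DI always has a disordered rest point and so cannot by itself prove ordering.

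\medskip\noindent\textbf{Key contributions}:
\begin{enumerate}
\item \emph{Resolution of the conjecture}: Theorem~\ref{thm:main} proves a.s.\ ordering under logarithmic stepsizes, for general input laws and neighborhoods. It also determines the mode of convergence.
\item \emph{Traps that separate ordering from convergence}: Theorem~\ref{thm:trap} shows that the order $1/\ln n$ is optimal and that the answer to the second question is negative, already in the original model of \cite{cf}.
\item \emph{Ordering under every schedule}: We show that limits of the iterates satisfy an inequality that general DI solutions do not. With it, Theorem~\ref{thm:wide} proves a.s.\ ordering for wide Gaussian neighborhoods, under a width condition that does not depend on the input law.
\end{enumerate}

\noindent\textbf{Related work}: The constant-stepsize proofs \cite{cf,bp,eos2,fp,flanagan} exhibit input sequences that sort the chain, and our Lemma~\ref{lem:steer} follows this idea. Its new content is that $O(1/\alpha)$ inputs, each from a set of probability bounded below, suffice at stepsize $\alpha$, however close the weights are to one another. The closest result for decreasing stepsizes is Sadeghi's \cite{sadeghi}, which gives ordering with uniformly \emph{positive} probability. Passing from an exponential bound to a logarithmic schedule is the standard argument of simulated annealing \cite{hajek}, as anticipated in \cite{cfp}.

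Erwin, Obermayer and Schulten \cite{eos1} studied disordered stationary states for uniform inputs, and argued that these exist for narrow Gaussian neighborhoods and disappear for wide ones. Their picture motivates Theorems~\ref{thm:trap} and~\ref{thm:wide}. The absence of stationary states does not, however, exclude cycles or motion along collisions. Our treatment of the ordered phase reworks the cooperative structure found in \cite{bfp} and by Sadeghi (see \cite{cfp}). Tracking of ODEs and DIs by stochastic recursions, including the role of the condition $\alpha_n\ln n\to0$, is classical \cite{benaim,bhs}.

\section{Preliminaries}

We first describe the algorithm and then recall what we need about DIs.

\subsection{The One-Dimensional Kohonen Algorithm}

There are $N$ neurons, with weights $W_n\in[0,1]^N$ at time $n$. The initial weights are pairwise distinct. The inputs $X_1,X_2,\dots$ have law $\mu$ on $[0,1]$ and are independent of each other and of $W_0$. The \emph{winner} $c_n$ is the neuron nearest to $X_{n+1}$, and
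\begin{equation}\label{e:som}
W_{n+1,j}=W_{n,j}+\alpha_n h_{c_nj}\,(X_{n+1}-W_{n,j}),\qquad h_{ij}:=h(|i-j|).
\end{equation}
We assume the following throughout.
\begin{itemize}
\item[(B1)] $\mu$ has no atoms and gives positive mass to every open subinterval of $[0,1]$.
\item[(B2)] $1=h(0)\ge h(1)\ge\dots\ge h(N-1)\ge0$, and $h(s)>h(s+1)$ for some $1\le s\le N/2-1$.
\item[(B3)] The \emph{schedule} $(\alpha_n)$ is deterministic and nonincreasing, with $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.
\end{itemize}
We let $s$ be the least integer as in (B2), so $h(1)=\dots=h(s)>h(s+1)$. Condition (B2) is hypothesis $H_\Lambda$ of \cite{cfp}, except that the drop may not be at $0$. Some such exception is necessary, since the ranking never changes if $h(1)=0$. For $N\ge4$, (B2) covers all strictly decreasing neighborhoods and the \emph{two-neighbor rule} $h(0)=h(1)=1$, $h(2)=0$.

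Let $\cO$ be the set of strictly monotone vectors in $[0,1]^N$. Put
\[
\tau=\inf\{n:W_n\in\cO\},\qquad t_n=\sum_{k<n}\alpha_k,\qquad \nu(n,T)=\min\{k:t_{n+k}\ge t_n+T\}.
\]
We write $\cF_n$ for the history up to time $n$, $\bar W$ for the linear interpolation with $\bar W(t_n)=W_n$, and $\|\cdot\|$ for the maximum norm.

Since $\mu$ has no atoms, the weights a.s.\ stay distinct and the winner is a.s.\ unique. No neuron crosses the input in a step. Two neurons on the same side of the input keep their order if the nearer one has at least as large a factor $h_{c_nj}$. Hence \emph{the winner keeps its rank}, and \emph{$\cO$ is absorbing}, with the orientation preserved.

\subsection{Primer on Differential Inclusions}

A solution of the DI $\dot w\in H(w)$ is an absolutely continuous path that satisfies the relation at almost every time. For a piecewise continuous vector field, one takes $H(w)$ to be the convex hull of the limiting velocities at $w$ \cite{filippov}. This accounts for the motion produced by rapid switching between regions. It also permits solutions that rest on a \emph{repelling} discontinuity, such as $w\equiv0$ for the field $\operatorname{sgn}(w)$.

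We use one fact about finitely many Lipschitz functions of time. At almost every time, those that agree in value also agree in derivative. In particular, their maximum has the derivative of each function attaining it.

\section{Key Contributions: The Framework and Its Application to Self-Organization}

We set up the framework and then state our results. The proofs are in Section~\ref{s:proofs}.

\subsection{The Analysis Framework}

The three steps follow \cite{gt}. Inequality \eqref{e:adm} is our addition.

\subsubsection*{Step 1 (partitioning the cube)}
For a permutation $\pi$, define the \emph{chamber} $\cR_\pi=\{w\in[0,1]^N:w_{\pi(1)}<\dots<w_{\pi(N)}\}$. For $w\in\overline{\cR}_\pi$, the midpoints of consecutive weights cut the line into $N$ cells, some possibly degenerate. Label them $\pi(1),\dots,\pi(N)$ from the left, and let $c_\pi(x,w)$ be the label of the cell containing $x$. The mean update in the chamber is
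\[
F^\pi_j(w)=\int h_{c_\pi(x,w)\,j}\,(x-w_j)\,\mu(dx).
\]
By (B1), $F^\pi$ is continuous on $\overline{\cR}_\pi$.

\subsubsection*{Step 2 (identifying the DI)}
The limiting DI is $\dot w\in\operatorname{co}\{F^\pi(w):w\in\overline{\cR}_\pi\}$. Let $R(w)=\max_jw_j-\min_jw_j$. We call a Lipschitz path in the cube an \emph{admissible solution} if there are measurable probability weights $\lambda_\pi(t)$, supported on $\{\pi:w(t)\in\overline{\cR}_\pi\}$, such that for almost every $t$
\begin{align}
\dot w&=\sum_\pi\lambda_\pi F^\pi(w),\label{e:di}\\
\frac{d}{dt}R(w)&\ge\sum_\pi\lambda_\pi\big[F^\pi_{\pi(N)}(w)-F^\pi_{\pi(1)}(w)\big].\label{e:adm}
\end{align}
Equation \eqref{e:di} allows the velocities of different chambers to cancel. Inequality \eqref{e:adm} says that their contributions to the range must still add up.

\subsubsection*{Step 3 (linking the algorithm to the DI)}

\begin{lemma}\label{lem:track}
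The admissible solutions on $[0,T]$ form a compact set in the uniform norm. For all $T,\rho>0$ there are $c,C>0$, independent of the schedule, with the following property. Given $\cF_n$, with probability at least $1-Ce^{-c/\alpha_n}$, the path $\bar W(t_n+\cdot)$ is within $\rho$ of an admissible solution on $[0,T]$. If $W_n$ is increasing, that solution can be taken with $\lambda_{\rm id}\equiv1$.
\end{lemma}

The next lemma bounds the cost of leaving the DI in order to sort the chain.

\begin{lemma}\label{lem:steer}
There are $T,\alpha_*>0$ and $q\in(0,1)$, independent of the schedule, such that a.s.
\[
\bP\big(\tau\le n+\nu(n,T)\mid\cF_n\big)\ge q^{\nu(n,T)}\qquad\text{whenever }\alpha_n\le\alpha_*.
\]
\end{lemma}

\subsection{Ordering and Convergence with Vanishing Stepsizes}

The relevant feature of a schedule is
\[
\Lambda:=\limsup_{n\to\infty}\alpha_n\ln n\in[0,\infty].
\]

\begin{theorem}[\textbf{Main Result}]\label{thm:main}
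Suppose (B1)--(B3) hold.
\begin{enumerate}
\item There is $A_0=A_0(\mu,h,N)<\infty$ such that, if $\Lambda>A_0$, then $\tau<\infty$ a.s.\ for all distinct initial weights.
\item Let $\mu$ have a log-concave density. Then $F^{\rm id}$ has a unique zero $w^*$ in $\overline{\cR}_{\rm id}$, and $w^*$ is strictly increasing. On $\{\tau<\infty\}$, let $W_\infty$ be $w^*$ or its reversal, according to the orientation of $W_\tau$. Then $\|W_n-W_\infty\|\mathbf 1_{\{\tau<\infty\}}\to0$ in probability. If $\Lambda=0$, this holds a.s.
\item If $\Lambda>0$, then $(W_n)$ a.s.\ does not converge.
\end{enumerate}
\end{theorem}

\begin{remark}
Take $\alpha_n\sim A/\ln n$ with $A>A_0$. The theorem proves the conjecture of Cottrell and Fort. It also shows that the joint conjecture of \cite{cfp} is true for convergence in probability and false for a.s.\ convergence. The proof gives the bound $\bP(\tau>n)\le\exp(-n^{1-A_0/A-o(1)})$.
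\end{remark}

One might hope to recover a.s.\ convergence by cooling faster. This can fail.

\begin{theorem}[Traps]\label{thm:trap}
Let $W_0$ be uniform on $[0,1]^N$, and consider either of these settings:
\begin{enumerate}
\item[(i)] $N=8$, $\mu$ is uniform, and $h$ is the two-neighbor rule;
\item[(ii)] $\mu$, $h$ and $N$ satisfy (B1) and (B2), and $h(1)$ is below a positive constant that depends only on $\mu$ and $N$.
\end{enumerate}
Then there is $a_0>0$ such that $\bP(\tau=\infty)>0$ for every schedule with $\Lambda<a_0$. Consequently, for every schedule satisfying (B3),
\[
\bP\big(\tau<\infty\text{ and }(W_n)\text{ converges}\big)<1.
\]
\end{theorem}

A wide neighborhood removes the conflict.

\begin{theorem}[Wide neighborhoods]\label{thm:wide}
Suppose (B1) holds, $N\ge4$, and $h(k)=e^{-k^2/(2\sigma^2)}$ with $\sigma\ge3(N-1)$. There are $T,c,C>0$ such that, for every schedule satisfying (B3),
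\[
\bP\big(\tau>n+\nu(n,T)\mid\cF_n\big)\le Ce^{-c/\alpha_n}.
\]
Hence $\tau<\infty$ a.s.\ for all distinct initial weights. If also $\mu$ has a log-concave density and $\Lambda=0$, then $W_n$ converges a.s.\ to $w^*$ or its reversal.
\end{theorem}

\begin{remark}
Every schedule in (B3) with $\sum_n\alpha_n^2<\infty$ has $\Lambda=0$, so Theorem~\ref{thm:wide} covers the usual Robbins--Monro stepsizes. Also, $\cO$ is absorbing for every nonincreasing $h$. The order obtained with a wide neighborhood therefore survives if the neighborhood is later shrunk, as it is in practice.
\end{remark}

\section{Proofs}\label{s:proofs}

We prove the three theorems in turn, and then the technical lemmas. The following notions are used more than once.

For $w\in\overline{\cR}_\pi$, a \emph{cluster} is a maximal set of neurons with equal weights. A neuron is \emph{exposed} if it comes first or last in its cluster under $\pi$. A \emph{pull} at $(w,\pi)$ consists of a point $x\in[0,1]$, a neuron $c$ and a duration $t>0$, such that one of the following holds:
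\begin{itemize}
\item $c$ is the only neuron nearest to $x$;
\item the neurons nearest to $x$ form one cluster, $x\ne w_c$, and $c$ is that cluster's exposed member on the side of $x$.
\end{itemize}
The \emph{result} of the pull is the vector with coordinates $x+e^{-h_{cj}t}(w_j-x)$. We call $h_{cj}$ the \emph{rate} of neuron $j$.

\begin{lemma}\label{lem:pull}
Fix a pull at $(w,\pi)$ and a neighborhood of its result. There is a relatively open interval $I\ni x$ with the following property. If $W_n\in\cR_\pi$ is close enough to $w$, $\alpha_n$ is small enough, and the next $\nu(n,t)$ inputs lie in $I$, then $W_{n+\nu(n,t)}$ lies in that neighborhood.
\end{lemma}

\begin{lemma}\label{lem:split}
If $w\in\overline{\cR}_\pi$ has a cluster of size at least two, then there are an exposed neuron $c$ and two neurons $j,k$ in a common cluster with $h_{cj}\ne h_{ck}$.
\end{lemma}

\subsection{Proof of the Main Result (Theorem~\ref{thm:main})}

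\noindent\textbf{Part 1.} Take $T,q$ from Lemma~\ref{lem:steer} and put $A_0=T\ln(1/q)$. Choose $A\in(A_0,\Lambda)$. There are arbitrarily large $n$ with $\alpha_n\ge A/\ln n$. For such $n$, divide $[n/2,n]$ into blocks of length $\ell=\lceil T/\alpha_n\rceil$, discarding any remainder. By monotonicity, $\nu(k,T)\le\ell$ at the start $k$ of each block. So, given the past, the map is ordered at the end of a block with probability at least $q^\ell\ge qn^{-A_0/A}$. For large $n$ there are at least $n/(3\ell)$ blocks, and $\ell=O(\ln n)$. Therefore
\[
\bP(\tau>n)\le\exp\big(-q\,n^{1-A_0/A}/(3\ell)\big)\to0
\]
along these $n$.

\medskip\noindent\textbf{Part 2.} Write $F=F^{\rm id}$, and extend the density $f$ by zero to $\bR$.

\emph{Existence of $w^*$.} The map $w\mapsto w+F(w)/2$ is an average of steps \eqref{e:som}. It sends $\overline{\cR}_{\rm id}$ into itself, so it has a fixed point $w^*$. No weight of $w^*$ is $0$, since the last neuron at $0$ would have $F_j>0$. Likewise no weight is $1$. If $j<k$ share a cluster, then
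\[
0=F_k(w^*)-F_j(w^*)=\int(h_{ck}-h_{cj})(x-w^*_j)\,\mu(dx),\qquad c=c_{\rm id}(x,w^*).
\]
The integrand is nonnegative, because $c\ge k$ for $x>w_j^*$ and $c\le j$ for $x<w_j^*$. Every exposed neuron has a cell of positive mass, so it must satisfy $h_{cj}=h_{ck}$. By Lemma~\ref{lem:split}, all clusters are singletons. Thus $w^*$ is strictly increasing.

\emph{Global attraction.} The formula for $F$ makes sense for all nondecreasing $w\in\bR^N$. Put $y_i=(w_i+w_{i+1})/2$, with $y_i=-\infty$ for $i\le0$ and $y_i=\infty$ for $i\ge N$. With $h(N):=0$,
\begin{equation}\label{e:layer}
F_j(w)=\sum_{l=0}^{N-1}\big(h(l)-h(l+1)\big)\int_{y_{j-l-1}}^{y_{j+l}}(x-w_j)f(x)\,dx.
\end{equation}
Let $w\in\overline{\cR}_{\rm id}$, and suppose $\delta=\max_i(w_i-w_i^*)>0$ is attained at $j$. Put $\tilde w=w^*+\delta\mathbf 1$. Passing from $w$ to $\tilde w$ keeps $w_j$ fixed and raises the limits in \eqref{e:layer}, which stay on either side of $w_j$. Also, with $\kappa=f(w_j^*+\delta)/f(w_j^*)$, log-concavity gives $(x-w_j^*)(f(x+\delta)-\kappa f(x))\le0$ for all $x$. Hence
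\[
F_j(w)\le F_j(\tilde w)=\int h_{c_{\rm id}(x,w^*)\,j}\,(x-w_j^*)f(x+\delta)\,dx\le\kappa F_j(w^*)=0.
\]
If $j$ is the smallest maximizing index, one of these inequalities is strict. For $j\ge s+2$, the limit $y_{j-s-1}$ rises strictly within $[0,w_j]$, so the first is strict. For $j\le s+1$, the second is strict, because on $(-\delta,0)$ we have $f(x)=0<f(x+\delta)$ and the neighborhood factor is $h_{1j}>0$.

Along a solution of $\dot w=F(w)$, the quantity $\max_i(w_i-w_i^*)$ is thus nonincreasing while positive. It cannot be a positive constant on an interval, since every maximizing coordinate would have zero derivative at an interior time. By symmetry, the same holds for $\max_i(w_i^*-w_i)$. So $\|w-w^*\|$ strictly decreases while positive, and $w^*$ is the only zero. By compactness, for each $\rho>0$ the decrease over one unit of time is bounded below when $\|w-w^*\|\ge\rho$. Hence there is $T$ such that every solution in $\overline{\cR}_{\rm id}$ is within $\rho$ of $w^*$ from time $T$ onwards.

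\emph{The iterates.} Let $k=k(n)$ be the last index with $t_k\le t_n-T$. Apply Lemma~\ref{lem:track} at time $k$ with horizon $T+1$, reversing the labels if $W_k$ is decreasing. On $\{\tau\le k\}$, we get $\|W_n-W_\infty\|\le2\rho$ outside an event $E_k$ of probability at most $Ce^{-c/\alpha_k}$. Since $k\to\infty$ and $\bP(k<\tau<\infty)\to0$, this proves convergence in probability. If $\Lambda=0$, then $\sum_k\bP(E_k)<\infty$, and the Borel--Cantelli lemma gives a.s.\ convergence.

\medskip\noindent\textbf{Part 3.} Cut $[0,1]$ into $N+1$ equal intervals. At any time, one of them has no weight in its interior. Its middle third $I$ is at distance at least $\delta=1/(3N+3)$ from every weight. Let $p\in(0,1)$ be the least mass of these middle thirds.

Take $a\in(0,\Lambda)$ and a large $n$ with $\alpha_n\ge a/\ln n$. Divide $[n/2,n]$ into blocks of length $\ell=\lceil\ln n/(2\ln(1/p))\rceil$, and choose $I$ at the start of each block. With conditional probability at least $p^\ell\ge p/\sqrt n$, all inputs of the block lie in $I$. In that case, until some neuron has moved by $\delta/2$, every neuron moves monotonically towards $I$, and each step moves the winner by at least $\alpha_n\delta/2$. So at some time in the block the total displacement of the weights is at least $(\delta/2)\min(1,\ell\alpha_n)$, which is bounded below by a positive constant. The probability that this happens in some block tends to one along the chosen $n$. Hence $(W_n)$ is a.s.\ not Cauchy. \qed

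\subsection{Proof of Trapping (Theorem~\ref{thm:trap})}

Call a nonempty, relatively open set $\cU\subset[0,1]^N\setminus\cO$ a \emph{trap} if every admissible solution starting in $\overline{\cU}$ lies in $\cU$ at all positive times.

Let $\cU$ be a trap. By compactness, there is $\rho>0$ such that every admissible solution on $[0,2]$ starting within $\rho$ of $\overline{\cU}$ stays more than $\rho$ away from $[0,1]^N\setminus\cU$ during $[1,2]$. By Lemma~\ref{lem:track}, if $W_n\in\cU$, then $W_{n+\nu(n,1)}\in\cU$ with conditional probability at least $1-Ce^{-c/\alpha_n}$. Since $\cO$ is absorbing, iterating gives
\[
\bP(\tau=\infty\mid\cF_n)\ge1-C\sum_{k\ge n}e^{-c/\alpha_k}\qquad\text{on }\{W_n\in\cU\}.
\]
If $\Lambda<a_0:=c$, the right side is positive for large $n$. It therefore suffices to find a trap with $\bP(W_n\in\cU)>0$ for arbitrarily large $n$. The last assertion of the theorem then follows, because Theorem~\ref{thm:main}(3) handles $\Lambda>0$.

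The early steps may be large, and we pass them by \emph{holding} a neuron $i$. Start from distinct weights $w$ and use the input $w_i$ repeatedly. Neuron $i$ is always the unique winner. The neurons with $h_{ij}>0$ converge to $w_i$, and the others stay fixed. By continuity, for each $n$ the algorithm follows the first $n$ steps of this path, to any given accuracy and with the same winner, with positive probability.

\medskip\noindent\textbf{Setting (i).} Rescale $[0,1]$ to $[-100,100]$. Appendix~\ref{s:app} finds numbers $0<z_1<z_2<z_4<z_3$ such that
\[
w^\circ=(z_1,z_2,z_3,z_4,-z_4,-z_3,-z_2,-z_1)
\]
lies in a trap. Put $\theta=2z_4/(z_3+z_4)$. Start from $w^\circ$, but with neuron $6$ at $-z_4-(z_3-z_4)/\theta$, which exceeds $-100$ by \eqref{e:box}. Hold neuron $3$ for a long time, so that neurons $2$ and $4$ approach $z_3$. A pull with $c=1$ and $x=z_1$ moves only neuron $2$, and a suitable duration returns it to $z_2$. A pull with $c=5$, $x=-z_4$ and $e^{-t}=\theta$ then moves neuron $4$ to $z_4$ and neuron $6$ to $-z_3$. The result is $w^\circ$. By Lemma~\ref{lem:pull}, the trap is reached with positive probability at arbitrarily late times.

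\medskip\noindent\textbf{Setting (ii).} Let $\gamma(y,y')=\int_0^{(y+y')/2}(x-y)\,\mu(dx)$. This function is continuous, and $\gamma(0,y')>0$ for $y'>0$. Put $\delta_{N+1}=1/2$. For $k=N,\dots,1$, choose $\delta_k\in(0,\delta_{k+1})$ with $\gamma(\delta_k,\delta_{k+1})>0$. Put $\beta=\int(\delta_1-x)^+\mu(dx)$, and choose $0<\delta_0<\min(\beta/2,1/16)$. Writing $w_{(k)}$ for the $k$th smallest weight, let
\[
\cU=\Big\{w:\ w_{(k)}>\delta_k\text{ for }1\le k\le N,\quad\min_{j\ne2}w_j-w_2>\delta_0\Big\}.
\]
Neuron $2$ is leftmost in $\cU$, so $\cU\cap\cO=\emptyset$. Each $F_j^\pi$ differs by at most $h(1)$ from the integral of $x-w_j$ over the cell of $j$. Consider a point of $\overline{\cU}$ at which a constraint is tight.
\begin{itemize}
\item If $w_{(k)}=\delta_k$, the velocities of the cluster at $w_{(k)}$ sum to at least $\gamma(\delta_k,\delta_{k+1})-Nh(1)$. Along a solution, these velocities all equal $\dot w_{(k)}$ at almost every time.
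\item If the last constraint is tight, neuron $2$ has velocity at most $-\beta+\delta_0+h(1)$. Every neuron at $w_{(2)}$ has velocity at least $-\delta_0-h(1)$.
\end{itemize}
The same bounds hold at nearby points, up to an arbitrarily small error. So, for small $h(1)$, the left side of each tight constraint strictly increases along solutions near that point. Hence $\cU$ is a trap.

We may assume $h(1)\le1/2$. Start with neuron $2$ leftmost, at $3/4$, and hold it. It remains leftmost, so we can then pull with $c=2$, $x=1/2$ and $e^{-t}=1/4$. The result has $w_2=9/16$ and all other weights at least $5/8$, so it lies in $\cU$. Lemma~\ref{lem:pull} completes the proof. \qed

\subsection{Proof of Ordering for Wide Neighborhoods (Theorem~\ref{thm:wide})}

We claim that there is $T$ such that every admissible solution on $[0,T]$ visits $\cO$. Given the claim, compactness yields $\rho>0$ such that every such solution visits a monotone vector whose gaps are all at least $5\rho$. Lemma~\ref{lem:track} then gives the stated bound when $\alpha_n\le\rho$, and enlarging $C$ covers the other stepsizes. The remaining assertions follow from $\alpha_n\to0$ and Theorem~\ref{thm:main}(2).

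The idea behind the claim is that the two extreme neurons keep stretching the map. A disordered chain can be stretched only if it is strongly curved, and a wide neighborhood produces too little curvature.

Translate the line so that an input $X$ has mean zero, and put $m=\bE X^+=\bE X^->0$. Let $g(r)=e^{-r^2/2}$, so that $h_{ij}=g((j-i)/\sigma)$ with $|j-i|/\sigma\le1/3$. For $|r|\le1/3$,
\begin{equation}\label{e:g}
\tfrac{17}{18}\le g\le1,\quad |g'|\le\tfrac13,\quad -1\le g''\le-\tfrac56,\quad |g'''|\le1,\quad 1-g(r)\ge\tfrac{35}{72}r^2.
\end{equation}
Write $\Delta_j=w_{j+1}-w_j$, and let $\nabla^2$ denote the second difference in $j$. Define
\[
U=\max_j|w_j|,\qquad K=\sigma^2\max_{1<j<N}|\nabla^2w_j|.
\]

Fix $w\in\overline{\cR}_\pi\setminus\cO$. Put $a=\pi(1)$, $b=\pi(N)$, $u_\pi=|a-b|/\sigma\in[1/\sigma,1/3]$ and $c=c_\pi(X,w)$. Since $w\notin\cO$, some $\Delta_j$ is nonnegative and some is nonpositive. Therefore
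\begin{equation}\label{e:fold}
\sigma\max_j|\Delta_j|\le K/3\qquad\text{and}\qquad R(w)\le u_\pi K/3.
\end{equation}
Next, $c=b$ when $X>U$, and $c=a$ when $X<-U$. For any function $\phi$ on the neurons,
\[
\bE[\phi(c)X]=m(\phi(b)-\phi(a))+\bE[(\phi(c)-\phi(b))X^+]-\bE[(\phi(c)-\phi(a))X^-].
\]
With $\osc\phi=\max\phi-\min\phi$, this gives
\begin{equation}\label{e:dipole}
|\bE[\phi(c)X]|\le m|\phi(b)-\phi(a)|+U\osc\phi.
\end{equation}
Now let $w(\cdot)$ be an admissible solution that avoids $\cO$ on $[0,T]$, and put
\[
v(t)=\Big(\sum_\pi\lambda_\pi(t)u_\pi^2\Big)^{1/2}\in[1/\sigma,1/3].
\]
Note that $\sum_\pi\lambda_\pi u_\pi\le v$. We derive three inequalities, each valid almost everywhere.

\emph{Size.} We have $F_j^\pi=\bE[h_{cj}X]-D_jw_j$, where $D_j=\bE h_{cj}\ge17/18$. For $\phi(i)=h_{ij}$, \eqref{e:g} gives $|\phi(b)-\phi(a)|\le u_\pi/3$ and $\osc\phi\le1/18$. By \eqref{e:di} and \eqref{e:dipole},
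\begin{equation}\label{e:U}
\dot U\le-\tfrac89U+\tfrac13mv.
\end{equation}
Since $v\le1/3$ and $U(0)\le1$, we have $U(t)\le m/8+e^{-8t/9}$. So $U\le m/5$ after a time $T_0$ that depends only on $m$.

\emph{Curvature.} Put $\phi(i)=\sigma^2\nabla^2h_{ij}$. The discrete product rule gives
\begin{align*}
\sigma^2\nabla^2F_j^\pi={}&-D_j\sigma^2\nabla^2w_j+\bE[\phi(c)X]-w_j\bE\phi(c)\\
&-\sigma^2\big[(D_{j+1}-D_j)\Delta_j+(D_j-D_{j-1})\Delta_{j-1}\big].
\end{align*}
Here $\phi(i)=\int_{-1}^1(1-|r|)\,g''((j-i+r)/\sigma)\,dr$. Hence $|\phi|\le1$, $\osc\phi\le1/6$ and $|\phi(b)-\phi(a)|\le u_\pi$. Also $\sigma|D_{j+1}-D_j|\le1/3$, so by \eqref{e:fold} the last term is at most $2K/9$ in absolute value. Using \eqref{e:dipole}, we obtain
\begin{equation}\label{e:K}
\dot K\le-\tfrac{13}{18}K+mv+\tfrac76U.
\end{equation}

\emph{Range.} Considering the cases $X<w_a$, $X>w_b$ and $X\in[w_a,w_b]$ shows that
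\[
h_{cb}(X-w_b)-h_{ca}(X-w_a)\ge(1-h_{ab})\operatorname{dist}(X,[w_a,w_b])-R(w).
\]
The distance is at least $|X|-U$, so after time $T_0$ its mean is at least $9m/5$. By \eqref{e:g} and \eqref{e:fold}, $F_b^\pi-F_a^\pi\ge\frac78mu_\pi^2-\frac13u_\pi K$. Admissibility \eqref{e:adm} now yields
\begin{equation}\label{e:R}
\frac{d}{dt}R(w)\ge\tfrac78mv^2-\tfrac13vK\qquad(t\ge T_0).
\end{equation}

\emph{Combining the inequalities.} Suppose $T>T_0$, and let $\|\cdot\|_2$ be the norm of $L^2[T_0,T]$. If $y\ge0$ and $\dot y\le-\beta y+z$ with $\beta>0$, then Young's convolution inequality gives $\|y\|_2\le\|z\|_2/\beta+y(T_0)/\sqrt{2\beta}$. Applying this to \eqref{e:U} and then to \eqref{e:K},
\[
\|U\|_2\le\tfrac38m\|v\|_2+C_1,\qquad
\|K\|_2\le\tfrac{18}{13}\big(1+\tfrac7{16}\big)m\|v\|_2+C_2\le2m\|v\|_2+C_2,
\]
where $C_1,C_2$ depend on neither $T$ nor the solution. Integrating \eqref{e:R} and using $0\le R\le1$, we get
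\[
1\ge\big(\tfrac78-\tfrac23\big)m\|v\|_2^2-\tfrac13C_2\|v\|_2.
\]
Thus $\|v\|_2$ is bounded by a constant. Since $\|v\|_2^2\ge(T-T_0)/\sigma^2$, so is $T$. This proves the claim. \qed

\subsection{Proofs of Technical Results (Lemmas~\ref{lem:track}, \ref{lem:steer}, \ref{lem:pull} and \ref{lem:split})}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Extend each $F^\pi$ continuously to the cube, and put $G^\pi=F^\pi_{\pi(N)}-F^\pi_{\pi(1)}$. Let $\pi_k$ be the ranking of $W_k$. Then
\[
W_{k+1}-W_k=\alpha_k\big(F^{\pi_k}(W_k)+M_{k+1}\big),
\]
where $M_{k+1}$ is a martingale difference with $\|M_{k+1}\|\le2$. Since $R(W_{k+1})\ge W_{k+1,\pi_k(N)}-W_{k+1,\pi_k(1)}$, we also have
\[
R(W_{k+1})-R(W_k)\ge\alpha_k\big(G^{\pi_k}(W_k)+M'_{k+1}\big),
\]
where $M'_{k+1}=M_{k+1,\pi_k(N)}-M_{k+1,\pi_k(1)}$ is a martingale difference bounded by $4$. Over the $\nu(n,T)$ steps after $n$, we have $\sum\alpha_k^2\le(T+1)\alpha_n$. By the maximal Azuma--Hoeffding inequality, all partial sums of $\alpha_kM_{k+1}$ and $\alpha_kM'_{k+1}$ over these steps are at most $\eta$ in size, except with conditional probability at most $2(N+1)\exp(-\eta^2/(32(T+1)\alpha_n))$.

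We claim that, for small $\eta$, these bounds and $\alpha_n\le\eta$ force the path to be within $\rho$ of an admissible solution. Otherwise, take a sequence of counterexamples with $\eta\to0$. The paths are $1$-Lipschitz, so a subsequence converges uniformly to some $w(\cdot)$. View the indicators $\mathbf 1\{\pi_k=\pi\}$ as step functions of time. Along a further subsequence, they converge weakly in $L^2[0,T]$ to probability weights $\lambda_\pi$. Each $\lambda_\pi$ vanishes almost everywhere on the open set of times at which $w(t)\notin\overline{\cR}_\pi$. Summing the two displays over any time interval and passing to the limit gives the integrated forms of \eqref{e:di} and \eqref{e:adm}. So $w(\cdot)$ is admissible, a contradiction.

If $W_n$ is increasing, every $\pi_k$ is the identity, and the argument gives $\lambda_{\rm id}\equiv1$. Enlarging $C$ covers $\alpha_n>\eta$. The same passage to the limit, applied to a sequence of admissible solutions, proves compactness.
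\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pull}]
As long as $c$ wins, \eqref{e:som} is an Euler scheme for $\dot w_j=h_{cj}(x-w_j)$, with an input error of at most $|I|$. The iterates are therefore as close as we wish to the exact solution on $[0,t]$. Since $h_{cj}\le1$, along that solution each neuron outside the cluster of $c$ stays farther from $x$ than $c$ by a fixed margin. Such a neuron cannot win. If the cluster has other members, then $x\ne w_c$, and $I$ stays strictly on one side of $c$. The other members start on the opposite side, and they stay there because the winner keeps its rank. By induction, $c$ wins every step.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Suppose that $h_{c\,\cdot}$ is constant on every cluster, for every exposed $c$. Let $i<k$ be the two exposed members of a cluster of size at least two. Then $h_{ik}=h_{ii}=1$, so $h(s)=1$ and $k-i\le s$. Since $N\ge2s+2$, either $i+s+1\le N$ or $k-s-1\ge1$. By symmetry assume the former, and put $l=i+s+1$. Then $h_{il}<1=h_{kl}$. Let $e$ be an exposed member of the cluster of $l$. Since $i$ and $k$ are exposed, $h_{ie}=h_{il}<h_{kl}=h_{ke}$. So $h_{e\,\cdot}$ is not constant on the cluster of $i$ and $k$, a contradiction.
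\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:steer}]
Call $w\in[0,1]^N$ \emph{good} if the bound of the lemma holds, for some $T,q,\alpha_*$ and all schedules, whenever $W_n$ lies in some fixed neighborhood of $w$. The bound persists if $T$ is increased or if $q$ and $\alpha_*$ are decreased. By compactness, it suffices to show that every $w$ is good.

Points of $\cO$ are good. Moreover, $w$ is good if, for each $\pi$ with $w\in\overline{\cR}_\pi$, some pull at $(w,\pi)$ has a good result. Indeed, by Lemma~\ref{lem:pull} we may replace $T$ by $t+T+1$ and $q$ by $\min(q,\mu(I))$.

\medskip\noindent\textbf{Case 1: distinct weights.} We reach $\cO$ by finitely many pulls with $x=w_c$, which we call \emph{contractions to $c$}. In a contraction, no neuron crosses $w_c$, and neurons with equal rates keep their order. After a long contraction, neurons with larger rates are nearer to $w_c$ than neurons with smaller rates. Only finitely many durations produce equal weights, and we avoid them.

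\emph{Bringing an end of the chain to the left.} Let $c$ be the leftmost neuron. Reversing the labels if necessary, assume $c\le(N+1)/2$. Then $e:=c+s+1\le N$. If $c>1$, the following three contractions lower the label of the leftmost neuron.

First contract to $c$ for a long time, and let $d$ be the resulting distance from $c$ to $e$. As the duration grows, the block $B=\{j:|j-c|\le s\}$ comes within $o(d)$ of $w_c$. All other neurons have rates at most that of $e$. They stay at distance at least $\kappa d$, with $\kappa\in(0,1]$ independent of the duration.

Next contract to $e$ for a time $t'$ with $\kappa/4<1-e^{-t'}<\kappa/2$. Measured from the old position of $c$, a neuron $j\in B$ is now at $d\,(1-\exp(-h_{ej}t')+o(1))$, while the others remain at $\kappa d$ or beyond. So $B$ is still to the left of all other neurons. Since $h_{e,c+s}=h(1)>h(s+2)=h_{e,c-1}$, neuron $c-1$ is to the left of $c+s$.

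Finally contract to $c+s$ for a long time. Neurons $c,\dots,c+s-1$ have rate $h(1)$, while $c-1$ has the smaller rate $h(s+1)$. The new leftmost neuron is therefore a member of $B$ with label less than $c$. Repeating the procedure makes neuron $1$ leftmost.

\emph{Sorting forwards.} Say that there is a \emph{cut at $k$} if $\max_{j\le k}w_j<\min_{j>k}w_j$. For $c=1,\dots,N-s-1$ in turn, contract to $c$ for a long time. We show by induction that this leaves cuts at $s+1,\dots,c+s$.

Before the contraction to $c$, every $j>c+s$ is to the right of $c$. This holds for $c=1$ because neuron $1$ is leftmost, and otherwise by the cut at $c+s-1$. Also, every $j\le c+s$ to the right of $c$ has rate $h(1)$. This is automatic for $c\le s+1$, and otherwise follows from the cut at $c-1$. Since all $j>c+s$ have smaller rates, a cut appears at $c+s$.

An earlier cut at $k$ could be destroyed only by a pair $i\le k<j$ on the same side of $c$. If both are on the right, the nearer one, $i$, has the largest possible rate $h(1)$. If both are on the left, the cut at $k$ forces $c>k$, and then the cut at $c$ forces $i<j<c$. So the nearer one, $j$, again has at least as large a rate. In either case the pair keeps its order.

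\emph{Sorting backwards.} We now have cuts at $s+1,\dots,N-1$. For $k=s,\dots,1$ in turn, contract to $c=k+s+1$ for a long time. Beforehand, neurons $k+1,\dots,N$ are in increasing order and $1,\dots,k$ are to the left of $c$. The contraction preserves both facts. Neurons $k+1,\dots,c-1$ have rate $h(1)$ and $1,\dots,k$ have smaller rates, so a cut appears at $k$. At the end, all cuts are present and the weights are increasing.

\medskip\noindent\textbf{Case 2: general weights.} We use downward induction on the number $P(w)$ of distinct weights in the open interval $(0,1)$. Case~1 covers $P=N$. Let $P(w)<N$ and $w\in\overline{\cR}_\pi$. A short pull does not merge distinct weights or move an interior weight to an endpoint. If some cluster is at an endpoint, pull its inward-facing exposed member slightly inwards. Otherwise take $c$ from Lemma~\ref{lem:split}, and make a short pull with $x$ just beside $w_c$ on its exposed side. This splits a cluster. In both situations $P$ increases, so the result is good. Hence $w$ is good.
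\end{proof}

\section{Illustrations}

Two rest points of the DI show the different roles of \eqref{e:di} and \eqref{e:adm}.

\subsection{A Rest Point That Traps the Algorithm}

In the original scale, the equilibrium used in Theorem~\ref{thm:trap}(i) is
\[
w^\circ\approx(0.63,\ 0.75,\ 0.84,\ 0.77,\ 0.23,\ 0.16,\ 0.25,\ 0.37).
\]
The chain starts near the center, folds at the right, crosses the interval, folds at the left and returns. The two large outer cells hold the folds in place. The central gap holds the two ends. The link from neuron $4$ to neuron $5$ spans that gap, but it pulls only weakly, because both neurons have small cells.

\subsection{A Rest Point That the Algorithm Ignores}

Place every weight at the mean of $\mu$. In the notation of the proof of Theorem~\ref{thm:wide}, $F_j^\pi=m(h_{bj}-h_{aj})$. Reversing $\pi$ changes the sign of this vector. The collapsed map is thus a rest point of the DI for every neighborhood and every input law. For strictly decreasing $h$, however, the right side of \eqref{e:adm} is at least $2m(1-h(1))>0$ there. The constant solution is not admissible, and by Lemma~\ref{lem:track} the iterates do not follow it.

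\section{Discussion and Future Directions}

When a trap is present, ordering and pathwise convergence place opposite demands on the stepsize. Noise that is strong enough to guarantee escape also keeps disturbing the ordered equilibrium. A wide neighborhood avoids this conflict, because the mean dynamics then sort the chain without help from rare events.

We have identified the critical order $1/\ln n$, but not a critical constant between $a_0$ and $A_0$. Finding one would probably require a large deviation theory at collisions. We also do not know for exactly which $N$ the two-neighbor rule with uniform inputs has a trap, or the smallest Gaussian width for which Theorem~\ref{thm:wide} holds.

\appendix
\section{Appendix: The Eight-Neuron Trap}\label{s:app}

Inputs are uniform on $[-100,100]$. For $j\le4$, let $z_j$ be the weight of neuron $j$ and $-z_j'$ that of neuron $9-j$. We work in the chamber whose ranking from the left is $6,5,7,8,1,2,4,3$. Put
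\[
b_0=\tfrac12(z_1-z_1'),\quad b_1=\tfrac12(z_1+z_2),\quad b_2=\tfrac12(z_2+z_4),\quad b_3=\tfrac12(z_4+z_3),
\]
and define the primed quantities symmetrically. We have $F_j=D_j(L_j-z_j)$, where $D_j>0$ and $L_j$ is the centroid of the cells of $j$ and its neighbors. For $j=1,2,3,4$, these unions of cells are
\[
[b_0,b_2],\qquad[b_0,b_2]\cup[b_3,100],\qquad[b_1,100],\qquad[b_2,100]\cup[-b_3',-b_2'].
\]

\noindent\textbf{Existence.} The map $L$ preserves the symmetry $z'=z$. Take $z'=z$ in the box
\begin{equation}\label{e:box}
z_1\in[25.5,26],\quad z_2\in[49.2,49.4],\quad z_3\in[68.6,68.9],\quad z_4\in[53,54.2].
\end{equation}
Then $b_0=0$, $b_2\in[51.1,51.8]$ and $b_3\le61.55$. The cell $[b_2,b_3]$ has length $p\in[9.6,9.85]$ and midpoint $\zeta\in[55.95,56.675]$. Hence
\begin{gather*}
L_1=\tfrac14(z_2+z_4)\in[25.55,25.9],\qquad L_3=50+\tfrac14(z_1+z_2)\in[68.675,68.85],\\
L_2=50-\frac{p(\zeta-50)}{100-p}\in[49.27,49.37].
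\end{gather*}
Further, $L_4-y$ has the sign of $\frac12[(100-y)^2-(b_2-y)^2]-p(\zeta+y)$. At $y=53$ this exceeds $1102-1081>0$. At $y=54.2$ it is less than $1049-1057<0$. So $L$ maps the box into itself, and Brouwer's theorem gives a symmetric equilibrium $w^\circ$.

\medskip\noindent\textbf{Stability.} We now allow all perturbations, symmetric or not. At $w^\circ$,
\begin{align*}
dL_1&=\tfrac12(db_0+db_2),\qquad dL_3=\tfrac12\,db_1,\\
(100-p)\,dL_2&=z_2\,db_0+(b_2-z_2)\,db_2-(b_3-z_2)\,db_3,\\
(100-b_2+p)\,dL_4&=(z_4-b_2)\,db_2+(b_2+z_4)\,db_2'-(b_3+z_4)\,db_3'.
\end{align*}
By \eqref{e:box}, $100-p\ge90.15$ and $100-b_2+p\ge57.8$. Substituting the definitions of the $b_i$, we find that $|\partial L_j/\partial z_k|+|\partial L_j/\partial z_k'|\le J_{jk}$, where
\[
J=\begin{pmatrix}0.5&0.25&0&0.25\\0.55&0.02&0.07&0.06\\0.25&0.25&0&0\\0&0.94&1.01&0.11\end{pmatrix}.
\]
For $\xi=(78,54,34,100)^\top$, we have $J\xi=(77.5,\,52.36,\,33,\,96.1)^\top<\xi$. The same bounds hold for the mirrored neurons. So, near $w^\circ$, the map $L$ is a strict contraction in the norm $\max_{j\le4}\max(|z_j|,|z_j'|)/\xi_j$. Since $D_j>0$, the field points strictly inwards on every face of a small ball around $w^\circ$ in this norm. The interior of that ball is a trap.

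\end{document}
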